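\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{reduction}{Reduction}

\newcommand{\PW}{\textup{PW}}
\newcommand{\PWPC}{\textup{PW-PC}}
\newcommand{\NP}{\textup{NP}}
\newcommand{\PTIME}{\textup{P}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bT}{\boldsymbol{T}}

\title{The Complexity of Approximating Possible Winners\\ on Partial Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
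The {\sc Possible Winner} (\PW) problem asks whether incomplete votes can be completed so that a given candidate wins. It is \NP-complete for every pure positional scoring rule except plurality and veto, even on partial chains, that is, when each voter ranks a subset of the candidates. We study how well the candidate's best winning margin can be approximated on partial chains, taking as our unit one ballot (the difference between the highest and the lowest score value). The answer depends on the gaps between consecutive score values. If the gaps form a log-convex sequence, as they do for the Borda count, then a completion whose margin is less than one ballot from optimal can be found in polynomial time. For every scoring rule, an error of $O(\sqrt m)$ ballots is achievable with $m$ candidates and any number of voters. This bound is optimal, unless $\PTIME=\NP$, for every rule whose normalised scoring vectors stay at $\ell_1$-distance $\Omega(m)$ from the log-convex ones. For rules that score a position by a fixed function of its percentile, we obtain a dichotomy: either one ballot is achievable, or the best achievable error is $\Theta(\sqrt m)$. On arbitrary partial orders, by contrast, no error polynomial in $m$ is achievable for the Borda count unless $\PTIME=\NP$. Thus, partial chains are provably easier than arbitrary partial orders, although the exact problem does not distinguish them.
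\end{abstract}

\section{Introduction}

When voters report only partial preferences, an election may have several outcomes. Konczak and Lang \cite{KL} called a candidate a \emph{possible winner} if the reported partial orders can be extended to total orders in which that candidate wins. The complexity of the resulting {\sc Possible Winner} (\PW) problem is known for all pure positional scoring rules: it is in \PTIME\ for plurality and veto, and it is \NP-complete otherwise \cite{KL,XC,BD,BR}.

One response to this hardness has been to look at the forms that incomplete votes take in applications, such as truncated ballots \cite{BFLR}, partitioned preferences \cite{Kenig}, and votes with few undetermined pairs \cite{DM}. Chakraborty and Kolaitis \cite{CK} considered \emph{partial chains}, in which a voter ranks the candidates she knows and says nothing about the others. This is how people rank films or restaurants. They proved that the classification for partial chains is the same as the one for arbitrary partial orders. As far as exact computation is concerned, nothing is gained from this restriction.

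These classifications treat a defeat by a single point in the same way as a landslide. They leave open whether the hardness is confined to very close elections, or whether it may be hard to tell a possible winner from a candidate who is far behind in every completion. We address this question by studying the best margin that a candidate can achieve. We measure margins in \emph{ballots}, where one ballot is the largest amount by which a single vote can separate two candidates.

\paragraph{Summary of results}
Let $m$ be the number of candidates. We prove the following for partial chains.
\begin{itemize}
\item If the gaps $\delta_i=s_i-s_{i+1}$ between consecutive score values satisfy $\delta_i^2\le\delta_{i-1}\delta_{i+1}$, then one can find in polynomial time a completion whose margin is less than \emph{one ballot} from optimal. We call such rules \emph{log-convex}. They include the Borda count, the Dowdall rule and the lexicographic rule. They also include plurality and veto, for which an error below one ballot means an exact answer. So the two tractable cases of the exact classification are special cases of a single algorithmic result.
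\item For every positional scoring rule, an error of $O(\sqrt m)$ ballots is achievable in polynomial time, whatever the number of voters.
\item If, for all large $m$, the normalised scoring vector is at $\ell_1$-distance $\Omega(m)$ from every log-convex one, then it is \NP-hard to distinguish a possible winner from a candidate who loses every completion by $\Omega(\sqrt m)$ ballots.
\item For \emph{percentile rules}, which score a position by a fixed non-increasing function of its percentile, there is a dichotomy. Either the rule is log-convex, or the best error achievable in polynomial time is $\Theta(\sqrt m)$, assuming $\PTIME\ne\NP$. The Borda count is on the first side. Approving half of the candidates, or squaring the Borda scores, puts a rule on the second.
\end{itemize}
We then compare partial chains with other kinds of votes. On partitioned preferences, one ballot is achievable for every scoring rule. On arbitrary partial orders, every error polynomial in $m$ is \NP-hard to achieve for a broad class of rules, which contains the Borda count and every percentile rule that is not constant between the two endpoints. In particular, passing from arbitrary partial orders to partial chains takes the Borda count from no polynomial guarantee to a guarantee of one ballot.

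\section{Preliminaries and Earlier Work}

\paragraph{Voting profiles}
Let $C$ be a set of $m\ge2$ candidates. A \emph{partial profile} $\bP=(P_1,\dots,P_n)$ is a list of strict partial orders on $C$, called votes. A \emph{completion} of a vote is a total order that extends it, and a completion of $\bP$ consists of a completion of each vote. Position $1$ is the most preferred position. A \emph{partial chain} is a vote that totally orders a non-empty subset of $C$ and contains no other comparisons. The candidates outside this subset are \emph{missing} from the vote.

\paragraph{Voting rules}
A \emph{scoring vector} is a sequence $\bs=(s_1,\dots,s_m)$ with $s_1\ge\dots\ge s_m$ and $s_1>s_m$. A total order gives $s_i$ points to the candidate in position $i$, and $s(\bT,a)$ is the total that candidate $a$ receives in a total profile $\bT$. Positive affine transformations of $\bs$ do not affect the winners, so \emph{we always normalise so that $s_1=1$ and $s_m=0$}. One ballot is then one unit of score. The \emph{gaps} of $\bs$ are $\delta_i=s_i-s_{i+1}$, for $1\le i<m$.

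A \emph{positional scoring rule} specifies a rational scoring vector $\bs_m$ for each $m$, computable in time polynomial in $m$. It is \emph{pure} if, up to normalisation, each vector arises from the previous one by inserting one value. Our results do not need purity.

\paragraph{Possible winners and margins}
Fix a distinguished candidate $c$. The \emph{margin} of a total profile $\bT$ is
\[
s(\bT,c)-\max_{a\ne c}s(\bT,a),
\]
and $\opt(\bP)$ is the largest margin of a completion of $\bP$. Thus $c$ is a possible winner if and only if $\opt(\bP)\ge0$. Deciding this is the problem \PW, and \PWPC\ is its restriction to partial chains.

An algorithm has \emph{error} $\Delta=\Delta(m)$ if it always returns a completion whose margin is strictly greater than $\opt(\bP)-\Delta$. We write $\PW[\Delta]$ for the promise problem of distinguishing $\opt(\bP)\ge0$ from $\opt(\bP)\le-\Delta$, and $\PWPC[\Delta]$ for its restriction to partial chains. An algorithm with error $\Delta$ solves this promise problem. Hence, if the promise problem is \NP-hard, then no polynomial-time algorithm has error $\Delta$ unless $\PTIME=\NP$.

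\paragraph{Earlier work}
The exact problem is classified as follows.

\begin{theorem}[\cite{KL,XC,BD,BR,CK}]\label{thm:old}
Both \PW\ and \PWPC\ are in \PTIME\ w.r.t.\ plurality and veto, and both are \NP-complete w.r.t.\ every other pure positional scoring rule.
\end{theorem}

Exact methods based on integer programming are developed in \cite{CDKKRS}. The closest approximation results that we know concern coalitional manipulation, which is the special case in which every vote is either total or empty. Brelsford et al.\ \cite{BFHSS} approximate the margin for weighted voters and a bounded number of candidates. For the Borda count, Zuckerman, Procaccia and Rosenschein \cite{ZPR} find a successful manipulation with at most one manipulator more than necessary. Keller, Hassidim and Hazon \cite{KHH} use a configuration linear program to approximate the margin for general scoring rules. For the Borda count with $k$ manipulators, their randomised algorithm has an error of $O(k\sqrt{m\log m})$ Borda points. On this special case, their bound is better than ours, which is $m-1$ Borda points, when $k$ is small, and worse when $k$ is large. We know of no earlier approximation guarantee for general partial chains.

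\section{Approximating PW on Partial Chains}

In this section we state and prove our main results. We first introduce the property on which they depend.

\begin{definition}
A scoring vector is \emph{log-convex} if $\delta_i^2\le\delta_{i-1}\delta_{i+1}$ for $2\le i\le m-2$. It is \emph{$\varepsilon$-far from log-convex} if $\sum_i|s_i-s_i'|\ge\varepsilon m$ for every real log-convex scoring vector $\bs'$ of length $m$. A rule is log-convex if all of its vectors are.
\end{definition}

Before normalisation, the Borda count $(m-1,\dots,1,0)$ has constant gaps, the Dowdall rule $(1,\frac12,\dots,\frac1m)$ has gaps $\frac1{i(i+1)}$, and the lexicographic rule $(2^{m-1},\dots,2,1)$ has geometric gaps. All three are log-convex. So are plurality, veto and the rule $(2,1,\dots,1,0)$.

\begin{theorem}\label{thm:upper}
Given a rational scoring vector $\bs$, a profile of partial chains and a candidate $c$, one can compute in deterministic polynomial time a completion with error
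\begin{enumerate}
\item $1$, if $\bs$ is log-convex;
\item $O(\sqrt m)$, for every $\bs$, where the implied constant is absolute;
\item $\min_{\beta}\sum_i|s_i-\beta|$, for every $\bs$.
\end{enumerate}
\end{theorem}

The third bound is at most $t$ for $t$-approval and $t$-veto. In the first bound, $1$ cannot be replaced by $1/2$ unless $\PTIME=\NP$. Indeed, all margins under the normalised rule $(2,1,\dots,1,0)$ are multiples of $1/2$, and Theorem~\ref{thm:old} applies to this rule.

\begin{theorem}\label{thm:lower}
Let $r$ be a positional scoring rule. Suppose that, for some $\varepsilon>0$, the vector $\bs_m$ is $\varepsilon$-far from log-convex for all sufficiently large $m$. Then there is a $\kappa>0$ such that $\PWPC[\kappa\sqrt m]$ w.r.t.\ $r$ is \NP-hard.
\end{theorem}

For the following family of rules, we obtain a complete classification.

\begin{definition}
A positional scoring rule is a \emph{percentile rule} with \emph{shape} $g$ if $g:[0,1]\to[0,1]$ is non-increasing, $g(0)=1$, $g(1)=0$, and the $i$-th entry of $\bs_m$ is $g\big(\frac{i-1}{m-1}\big)$ for all $i$ and $m$.
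\end{definition}

The shape need not be continuous. Plurality and veto are percentile rules. The Borda count has shape $1-x$. Shapes that do not give log-convex rules include $(1-x)^2$, the truncated Borda shape $\max\{0,1-2x\}$, and the indicator function of $[0,\frac12]$, which gives $\lceil m/2\rceil$-approval.

\begin{theorem}[Classification Theorem for Percentile Rules]\label{thm:class}
Let $r$ be a percentile rule, and consider profiles of partial chains.
\begin{enumerate}
\item If $r$ is log-convex, then error $1$ is achievable in polynomial time.
\item If some scoring vector of $r$ is not log-convex, then error $O(\sqrt m)$ is achievable in polynomial time, and $\PWPC[\kappa\sqrt m]$ w.r.t.\ $r$ is \NP-hard for some $\kappa>0$.
\end{enumerate}
\end{theorem}

\subsection{Proof outline}

\paragraph{\NP-hard problem used}
As in \cite{CK}, all our reductions start from {\sc 3-Dimensional Matching} ({\sc 3DM}). An instance consists of disjoint sets $\mathcal X,\mathcal Y,\mathcal Z$ of size $q$ and a set $\mathscr S\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$ of $N$ triples. A \emph{matching} is a set of pairwise disjoint triples, and it is \emph{perfect} if it has size $q$. We use the following theorem of Petrank \cite{Petrank}. There are constants $B_0\ge2$ and $\gamma>0$ such that, among instances in which each element lies in at most $B_0$ triples, it is \NP-hard to distinguish \emph{positive} instances, which have a perfect matching, from \emph{negative} instances, in which every matching has size at most $(1-\gamma)q$.

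We assume that each element lies in some triple and that $N>q$, since the other instances are trivial. By taking disjoint copies, we may also assume that $q$ exceeds any given constant.

\paragraph{Main steps}
For the upper bounds, we solve the relaxation in which each voter may use a convex combination of completions, and we round the solution. A general rounding lemma reduces the first part of Theorem~\ref{thm:upper} to a property of the faces of the polytope of a single vote. When the gaps are positive and log-convex, we describe this polytope by explicit inequalities and verify the property.

For the lower bounds, we show that a large-scale violation of log-convexity, which we call a \emph{dent}, turns a partial chain into a switch. A long part of the chain must lie either high or low, and intermediate placements are penalised. We use one switch for each triple, and a Hadamard matrix to turn a poor matching into a deficit of $\Omega(\sqrt m)$ ballots.

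Reductions for \PW\ customarily use total votes to set the scores. The following version of this device suits our purposes.

\begin{lemma}\label{lem:total}
Let $R$ be a matrix of non-negative integers, with rows indexed by candidates and columns by positions, in which every row and column sums to $n$. One can construct, in time polynomial in $m$ and $n$, a total profile $\bQ$ with the following property. For a total profile $\bT$ with $n$ votes, put
\[
e(a)=s(\bT,a)-\sum_iR(a,i)\,s_i .
\]
Then $\sum_ae(a)=0$, and the margin of $\bT\cup\bQ$ is $e(c)-\max_{a\ne c}e(a)$.
\end{lemma}
\begin{proof}
By repeatedly finding perfect matchings, write $R$ as a sum of $n$ permutation matrices (K\"onig's theorem). View each of them as a total order, and put its $m-1$ other cyclic shifts into $\bQ$. Then $s(\bQ,a)+\sum_iR(a,i)s_i=n\sum_is_i$ for every $a$, which gives the formula for the margin. The column sums give $\sum_ae(a)=0$.
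\end{proof}

\subsection{Upper bounds w.r.t.\ arbitrary rules}

The \emph{point vector} of a total order is the vector in $\mathbb R^C$ that lists the points it awards. For a vote $P$, let $K(P)$ be the convex hull of the point vectors of its completions.

If $P$ is a partial chain, then we can maximise a linear function $\sum_aw_ay_a$ over $K(P)$ in polynomial time. By an exchange argument, the missing candidates may be taken in non-increasing order of $w_a$. It remains to merge two fixed sequences optimally, which is done by dynamic programming over pairs of prefixes. All point vectors have the same Euclidean norm. So, given the point vector $y$ of a completion, maximising with $w=y$ recovers a completion with that point vector.

We use standard consequences of the equivalence of optimisation and separation \cite[Chapter~6]{GLS}. Given rational polytopes with vertices of polynomial size, over which linear functions can be maximised in polynomial time, one can do the following in polynomial time:
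\begin{itemize}
\item solve a linear program over a product of their faces with additional explicit constraints, and return an optimal vertex;
\item find the smallest face that contains a given point;
\item write a given point as a convex combination of affinely independent vertices of that face.
\end{itemize}
In particular, we can compute points $x^v\in K(P_v)$, for $1\le v\le n$, whose sum $x$ maximises $x_c-\max_{a\ne c}x_a$. Every completion is a feasible solution, so
\begin{equation}\label{eq:lp}
x_c-\max_{a\ne c}x_a\ \ge\ \opt(\bP).
\end{equation}

\begin{definition}
Let $K\subseteq\mathbb R^C$ be a polytope on which the sum of the coordinates is constant. The \emph{excess} of a non-empty face $F$ of $K$ is
\[
\ex(F)=\sum_{a\in C}\Big(\max_{y\in F}y_a-z_a\Big),
\]
where $z$ is any point of $F$. We say that $K$ is \emph{$D$-thin} if $\ex(F)\le D\dim F$ for every non-empty face $F$, including $K$ itself.
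\end{definition}

The next lemma is proved by iterated rounding, in the tradition of \cite{BF,Karp,LST}.

\begin{lemma}\label{lem:round}
Let $D>0$, and let $K_1,\dots,K_n$ be $D$-thin polytopes over which linear functions can be maximised in polynomial time. Given points $x^v\in K_v$ with sum $x$, one can find in polynomial time vertices $y^v$ of $K_v$ whose sum $y$ satisfies $y_c\ge x_c$ and $y_a<x_a+D$ for all $a\ne c$.
\end{lemma}
\begin{proof}
We maintain faces $F_v$ of $K_v$ and a set $J\subseteq C\setminus\{c\}$ with two properties.
\begin{enumerate}
\item[(i)] The polytope $\Pi=\{(z^v)\in\prod_vF_v:\sum_vz^v_a=x_a\text{ for all }a\in J\}$ contains a point with $\sum_vz_c^v\ge x_c$.
\item[(ii)] For every $a\notin J\cup\{c\}$, we have $\sum_v\max_{y\in F_v}y_a<x_a+D$.
\end{enumerate}
Initially, $F_v=K_v$ and $J=C\setminus\{c\}$. In each round, compute a vertex $(z^v)$ of $\Pi$ that maximises $\sum_vz^v_c$, and replace each $F_v$ by the smallest face that contains $z^v$. This preserves (i) and (ii). Let $k=\sum_v\dim F_v$. If $k=0$, then the $z^v$ are the required vertices.

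Suppose that $k>0$. Consider the linear map that sends a direction $(\zeta^v)$ of $\prod_vF_v$ to $(\sum_v\zeta^v_a)_{a\in J}$. It is injective, because $(z^v)$ is a vertex of $\Pi$ and lies in the relative interior of $\prod_vF_v$. Hence $k\le|J|$. For $a\in C$, put $u_a=\sum_v(\max_{y\in F_v}y_a-z^v_a)\ge0$. Thinness gives
\[
\sum_{a\in C}u_a\le Dk\le D|J|.
\]
We claim that $u_a<D$ for some $a\in J$. Otherwise, $k=|J|$ and $u_a=0$ for all $a\notin J$. As $z^v$ is in the relative interior of $F_v$, the coordinates outside $J$ are then constant on each $F_v$. So the image of our map lies in the hyperplane of $\mathbb R^J$ with coordinate sum zero. This gives $k\le|J|-1$, a contradiction.

Remove such an $a$ from $J$. Both properties are preserved, and the process ends after at most $m$ rounds. The right-hand sides $x_a$ never change, so all numbers have polynomial size.
\end{proof}

By \eqref{eq:lp}, Lemma~\ref{lem:round} yields an algorithm with error $D$ whenever the points $x^v$ lie in $D$-thin polytopes whose vertices are point vectors of completions.

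\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 3]
Let $D=\min_\beta\sum_i|s_i-\beta|$. Any two point vectors are at $\ell_1$-distance at most $2D$. Let $K_v$ be a simplex that contains $x^v$ and whose vertices are vertices of $K(P_v)$. A face with vertices $y^0,\dots,y^k$ has excess at most
\[
\sum_{i=1}^k\sum_a\max\{y^i_a-y^0_a,0\}=\sum_{i=1}^k\tfrac12\|y^i-y^0\|_1\le kD .
\]
So $K_v$ is $D$-thin, and Lemma~\ref{lem:round} applies.
\end{proof}

For part 2, we use Spencer's theorem \cite{Spencer} in the following algorithmic form \cite[Theorem~4.1]{PV}: given $m$ vectors in $[-1,1]^m$, one can find in deterministic polynomial time signs for which their signed sum has $\ell_\infty$-norm $O(\sqrt m)$. We apply it one binary digit at a time, following \cite{LSV}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
Replace $(x^v)$ by a vertex of the polytope $\{(z^v)\in\prod_vK(P_v):\sum_vz^v=x\}$. As in Lemma~\ref{lem:round}, the dimensions of the smallest faces containing the $x^v$ sum to at most $m$. So the points $x^v$ that are not vertices can be written as convex combinations that use at most $2m$ vertices in total.

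Let $k=\lceil\log_2(2m)\rceil$. Round the coefficients up or down to multiples of $2^{-k}$, keeping their sum equal to $1$ for each voter. This changes each coordinate of $x$ by at most $1$.

Now treat $i=k,k-1,\dots,1$ in turn. At stage $i$, all coefficients are multiples of $2^{-i}$, and each voter has an even number of odd multiples. Pair these up within each voter. There are at most $m$ pairs, and the difference of the two vertices of a pair lies in $[-1,1]^m$. Choose signs for these differences by Spencer's theorem, and move weight $2^{-i}$ within each pair in the direction given by its sign. The coefficients become non-negative multiples of $2^{-i+1}$, and each coordinate of $x$ changes by $O(2^{-i}\sqrt m)$.

In the end, each voter has a single vertex, and each coordinate has changed by $O(\sqrt m)$. The claim follows from \eqref{eq:lp}.
\end{proof}

\subsection{The upper bound w.r.t.\ log-convex rules}

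Suppose that $\bs$ is log-convex. If some gap is zero, then repeated use of $\delta_i^2\le\delta_{i-1}\delta_{i+1}$ shows that $\delta_2=\dots=\delta_{m-2}=0$. In that case, and also when $m\le3$, the vector has the form $(1,\beta,\dots,\beta,0)$, and part 3 of Theorem~\ref{thm:upper} gives error $1$. So, in the next two lemmas, \emph{we assume that $\bs$ is log-convex, $m\ge4$, and all gaps are positive}.

Write $S_k=s_1+\dots+s_k$ and $x(I)=\sum_{a\in I}x_a$. Extend $\bs$ by linear interpolation to a strictly decreasing function $s(p)$ on $[1,m]$. For $1\le i\le m-2$, let
\[
\varphi_i(y)=s_{i+1}+\frac{\delta_{i+1}}{\delta_i}\,(y-s_i),\qquad\text{and let}\qquad\varphi=\min_i\varphi_i .
\]
The map $s(p)\mapsto s(p+1)$, for $1\le p\le m-1$, agrees with $\varphi_i$ on $[s_{i+1},s_i]$. Log-convexity says that the slopes $\delta_{i+1}/\delta_i$ are non-decreasing in $i$, which means exactly that this map is concave. Therefore,
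\begin{equation}\label{eq:phi}
\varphi(s(p))=s(p+1)\ \text{ for }1\le p\le m-1,\qquad \varphi(y)<s_m\ \text{ for }y<s_{m-1}.
\end{equation}

For the Borda count, the following description is a special case of known results on series-parallel orders \cite{AFS,QW}. We will use Rado's theorem \cite{Rado}: if $\rho_1\ge\dots\ge\rho_f$, then a vector in $\mathbb R^f$ is a convex combination of permutations of $\rho$ if and only if, for every $k$, any $k$ of its coordinates sum to at most $\rho_1+\dots+\rho_k$, with equality for $k=f$.

\begin{lemma}\label{lem:polytope}
Let $P$ be the partial chain $a_1\succ\dots\succ a_\ell$. Then $K(P)$ is the set of all $x\in\mathbb R^C$ such that
\begin{align}
&x(C)=S_m,\qquad x(I)\le S_{|I|}\quad\text{for all }I\subseteq C,\label{eq:major}\\
&x_{a_{j+1}}\le\varphi_i(x_{a_j})\quad\text{for }1\le j<\ell\text{ and }1\le i\le m-2.\label{eq:chain}
\end{align}
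\end{lemma}
\begin{proof}
By \eqref{eq:phi}, the point vector of every completion satisfies these linear constraints. Conversely, suppose that $x$ satisfies them. We construct a random completion whose expected point vector is $x$. Let $U$ be the set of missing candidates, and let $f=|U|=m-\ell$.

\emph{The ranked candidates.} By \eqref{eq:major}, all coordinates of $x$ lie in $[s_m,s_1]$. So $x_{a_j}=s(p_j)$ for a unique real $p_j\in[1,m]$. For $j<\ell$, \eqref{eq:phi} and \eqref{eq:chain} give $p_j\le m-1$ and $p_{j+1}\ge p_j+1$. Hence the numbers $u_j=p_j-j$ satisfy $0\le u_1\le\dots\le u_\ell\le f$.

Choose $\xi$ uniformly from $[0,1)$, put $t_j=\lfloor u_j+\xi\rfloor$, and place $a_j$ in position $j+t_j$. These positions are strictly increasing and lie between $1$ and $m$. The expected score of $a_j$ is $s(p_j)=x_{a_j}$.

\emph{The missing candidates.} Let $\rho_1(\xi)\ge\dots\ge\rho_f(\xi)$ be the score values of the vacant positions, and let $\bar\rho_1\ge\dots\ge\bar\rho_f$ be their expectations. Fix an integer $k$ with $1\le k\le f$, and let $h$ be the number of indices $j$ with $u_j\le k$. For every $\xi$, we have $t_j\le k$ when $j\le h$, and $t_j\ge k$ when $j>h$. So the first $h+k$ positions always consist of the positions of $a_1,\dots,a_h$ and exactly $k$ vacancies. Taking expectations, we get
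\[
\bar\rho_1+\dots+\bar\rho_k=S_{h+k}-\sum_{j\le h}x_{a_j}.
\]
By \eqref{eq:major}, the right-hand side is at least $x(I)$ for every $k$-element set $I\subseteq U$, with equality when $k=f$.

By Rado's theorem, there is a random bijection $\pi:U\to\{1,\dots,f\}$ such that $\bar\rho_{\pi(a)}$ has expectation $x_a$ for all $a\in U$. Draw $\pi$ independently of $\xi$, and put each $a\in U$ into vacancy number $\pi(a)$. This gives a completion in which $a$ has expected score $x_a$.
\end{proof}

\begin{lemma}\label{lem:thin}
For every partial chain $P$, the polytope $K(P)$ is $1$-thin.
\end{lemma}
\begin{proof}
Let $F$ be a face, and let $x$ be a point in its relative interior. Call $I\subseteq C$ \emph{tight} if $x(I)=S_{|I|}$. The tight sets are nested. Indeed, if two tight sets $I,I'$ were incomparable, then the strict concavity of $k\mapsto S_k$ would give
\[
x(I\cup I')+x(I\cap I')=S_{|I|}+S_{|I'|}>S_{|I\cup I'|}+S_{|I\cap I'|},
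\]
contrary to \eqref{eq:major}. The differences of consecutive tight sets partition $C$ into \emph{blocks}. A constraint that is tight at $x$ is tight on all of $F$. So every vertex of $F$ comes from a completion that lists the blocks one after another, in the same order.

Let $f_B$ be the number of missing candidates in a block $B$. Call $B$ \emph{mobile} if the coordinate of some ranked candidate in $B$ is not constant on $F$. Note that this requires $f_B\ge1$. Put $d_B=f_B$ if $B$ is mobile, and $d_B=\max\{f_B-1,0\}$ otherwise. We show that
\[
\ex(F)\le\sum_Bd_B\le\dim F .
\]

\emph{The dimension.} Transferring a small amount between two missing candidates in the same block preserves every constraint of Lemma~\ref{lem:polytope} that is tight at $x$. This gives $\max\{f_B-1,0\}$ independent directions of $F$ that are supported on the missing candidates in $B$.

Suppose that $B$ is mobile. Take vertices $y,y'$ of $F$ that differ at a ranked candidate in $B$, and exchange the segments occupied by $B$ in the two completions. We obtain two completions whose point vectors sum to $y+y'$. Since $F$ is a face, both of these vectors lie in $F$. One of them differs from $y$ only on $B$, and it differs from $y$ at a ranked candidate. This gives one further independent direction supported on $B$. The blocks are disjoint, so $\dim F\ge\sum_Bd_B$.

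\emph{The excess.} Let $b_1>\dots>b_{|B|}$ be the score values of the positions occupied by $B$. The contribution of $B$ to $\ex(F)$ is $\sum_{a\in B}\max_{y\in F}y_a-\sum_ib_i$. The $i$-th ranked candidate in $B$ never receives more than $b_i$, and a missing candidate never receives more than $1$. So the contribution is at most $f_B$.

If $B$ is not mobile, then its ranked candidates contribute nothing, and its missing candidates share the same score values $\rho_1>\dots>\rho_{f_B}$ at every vertex of $F$. The contribution is then at most $\sum_i(\rho_1-\rho_i)\le\max\{f_B-1,0\}$.
\end{proof}

Part 1 of Theorem~\ref{thm:upper} now follows from \eqref{eq:lp} and Lemmas~\ref{lem:round} and~\ref{lem:thin}.

Manipulation in the presence of partial chains was proposed as a direction for research in \cite{CK}. We obtain the following analogue of the result in \cite{ZPR}.

\begin{corollary}\label{cor:manip}
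Consider the Borda count and a profile of partial chains. Let $k^*$ be the least number of total votes whose addition makes $c$ a possible winner. One can find in polynomial time a completion and at most $k^*+2$ additional total votes with which $c$ wins.
\end{corollary}
\begin{proof}
Two votes that rank $c$ first and the other candidates in opposite orders raise the margin by $m/(m-1)>1$. In particular, $k^*\le2n$. For $k=0,1,\dots$, add $k$ one-element chains to the profile and apply Theorem~\ref{thm:upper}, until the margin returned exceeds $-1$. This happens for some $k\le k^*$. Then add two votes as above.
\end{proof}

\subsection{Hardness of \texorpdfstring{\PWPC}{PW-PC} w.r.t.\ rules with dents}

Given integers $h,d\ge1$ and a number $\lambda\in[0,1]$, define
\[
A(i)=\frac1h\sum_{j=1}^hs_{i+j},\qquad G(i)=\lambda A(i)-(1-\lambda)A(i+d).
\]
The function $A$ is non-increasing. Both $A$ and $G$ change by at most $1/h$ when $i$ changes by $1$.

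\begin{definition}
Let $0<\eta<1$. An \emph{$\eta$-dent} of $\bs$ consists of integers $h,d,i_0$ and a number $\lambda\in\{0,\frac1m,\dots,1\}$ such that $\eta m\le h\le d$, $i_0\ge1$, $i_0+3d+2h\le m$, and
\[
G(i_0+d)\ \ge\ \max\{G(i_0),G(i_0+2d)\}+\eta .
\]
A rule \emph{has dents} if, for some rational $\eta$, the vector $\bs_m$ has an $\eta$-dent for all sufficiently large $m$.
\end{definition}

If an $\eta$-dent exists, then exhaustive search finds one in polynomial time. We first extract from it two positions, $p$ and $p+f$, between which $G$ is raised by at least a linear penalty.

\begin{proposition}\label{prop:wells}
Given an $\eta$-dent, one can compute in polynomial time integers $p,f$ with $i_0\le p<p+f\le i_0+2d$ such that the following hold, where $\theta=\max\{G(p),G(p+f)\}$.
\begin{enumerate}
\item $G(p+t)\ge\theta-\frac1h+\frac{\eta}{2m}\min\{t,f-t\}$ for $0\le t\le f$.
\item $A(p)-A(p+f)\ge\eta/2$ and $A(p+d)-A(p+d+f)\ge\eta/2$.
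\item At least $\eta^2m/8$ indices $j\in\{1,\dots,h\}$ are \emph{good}, meaning that
\[
s_{p+j}-s_{p+j+f}\ge\frac\eta4\qquad\text{and}\qquad s_{p+j}-s_{p+j+t}\le\frac{8t}{\eta^2m}\ \text{ for }0\le t\le f .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $i_1=i_0+d$. Among all integers $p,p'$ with $i_0\le p\le i_1\le p'\le i_0+2d$, choose a pair that minimises
\[
\max\{G(p),G(p')\}+\frac{\eta}{2m}(p'-p),
\]
and put $f=p'-p$. Comparison with the pair $(i_0,i_0+2d)$ gives $\theta\le G(i_1)-\eta/2$. In particular, $p<i_1<p'$.

For $p<i\le i_1$, comparison with the pair $(i,p')$ gives $\max\{G(i),G(p')\}\ge\theta+\frac\eta{2m}(i-p)$. Since $G(p')\le\theta$, we get $G(i)\ge\theta+\frac\eta{2m}(i-p)$. In the same way, $G(i)\ge\theta+\frac\eta{2m}(p'-i)$ for $i_1\le i<p'$. Applying these bounds to $p+1$ and $p'-1$ shows that $G(p)$ and $G(p')$ are at least $\theta-1/h$. This proves (1).

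Since $A$ is non-increasing, we have
\[
\tfrac\eta2\le G(i_1)-G(p')\le A(i_1)-A(p')\quad\text{and}\quad \tfrac\eta2\le G(i_1)-G(p)\le A(p+d)-A(i_1+d).
\]
This gives (2).

By (2), the $h$ numbers $s_{p+j}-s_{p+j+f}\in[0,1]$ have mean at least $\eta/2$. So at least $\eta h/4\ge\eta^2m/4$ of them are at least $\eta/4$. Call a position $i$ \emph{steep} if $s_i-s_{i+t}>8t/(\eta^2m)$ for some $t\ge1$. Take the first steep position $i$, with a corresponding $t$, cover the positions $i,\dots,i+t-1$, and continue from $i+t$. This covers all steep positions by disjoint intervals. The drops of $\bs$ along these intervals sum to at most $1$, so their total length is at most $\eta^2m/8$. This proves (3).
\end{proof}

The use of a Hadamard matrix to amplify a constant gap to $\sqrt m$ comes from the work of Charikar, Newman and Nikolov on discrepancy \cite{CNN}. What is needed here, in addition, is to make partial chains behave like binary variables.

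\begin{reduction}\label{red:chains}
Let $r$ have dents, with constant $\eta$, and let $(\mathcal X,\mathcal Y,\mathcal Z,\mathscr S)$ be a {\sc 3DM} instance. Put $m=\lceil48q/\eta^2\rceil$. Find an $\eta$-dent of $\bs_m$, and take $p$ and $f$ from Proposition~\ref{prop:wells}.
\begin{enumerate}
\item Let $q'$ be the power of two with $q\le q'<2q$, and let $H$ be the Sylvester--Hadamard matrix of order $q'$. Its entries are $\pm1$ and its rows are orthogonal. For each side $\mathcal W\in\{\mathcal X,\mathcal Y,\mathcal Z\}$, assign distinct rows of $H$ to the elements $w\in\mathcal W$, and write $H(w,k)$ for the entries of these rows.

\item There are at least $6q\ge3q'$ good indices. Label $3q'$ of them with the pairs $(\mathcal W,k)$, where $\mathcal W$ is a side and $1\le k\le q'$. For a triple $v$ and an index $j\le h$, define a sign $\sigma_j(v)$ as follows. If $j$ has label $(\mathcal W,k)$ and $w$ is the element of $v$ in $\mathcal W$, then $\sigma_j(v)=H(w,k)$. If $j$ has no label, then $\sigma_j(v)=+1$.

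\item The candidates are $c$, a \emph{pair} $u_j^{+},u_j^{-}$ for each $j\le h$, a set of $h$ \emph{guards}, a set $U$ of $f$ candidates, and enough dummy candidates to make a total of $m$.

\item For each triple $v$, the profile $\bP$ contains a partial chain $P_v$ from which exactly the candidates in $U$ are missing. Its $\ell=m-f$ places, which we call \emph{slots}, are filled as follows.
\begin{itemize}
\item Slot $1$ holds $c$.
\item For $j\le h$, the \emph{upper slot} $p+j$ holds $u_j^{\sigma_j(v)}$, and the \emph{bottom slot} $\ell-h+j$ holds the other member of the pair.
\item The slots $p+d+1,\dots,p+d+h$ hold the guards, and the remaining slots hold the dummies, in the same order in every chain.
\end{itemize}
These groups of slots are disjoint, because $p\ge1$, $h\le d$ and $p+f+d+2h\le m$.

\item Fix an order of $U$. The vote $P_v$ is \emph{on} if it is completed by inserting $U$ directly after slot $p$, and \emph{off} if it is completed by inserting $U$ directly after slot $p+d+h$. For $\mathscr M\subseteq\mathscr S$, let $R_{\mathscr M}(a,i)$ be the number of times that $a$ is in position $i$ when the votes in $\mathscr M$ are on and the others are off.

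\item For each side $\mathcal W$, form a set $\mathscr M_{\mathcal W}$ of $q$ triples by choosing one triple through each element of $\mathcal W$. Define a matrix $R$ as follows. The two rows of a pair whose index has label $(\mathcal W,k)$ are taken from $R_{\mathscr M_{\mathcal W}}$. All other rows are taken from $R_{\mathscr M_{\mathcal X}}$. The sum of the two rows of a pair in $R_{\mathscr M}$ depends only on $|\mathscr M|$. Hence all rows and columns of $R$ sum to $N$.

\item Let $\bQ$ be the total profile that Lemma~\ref{lem:total} gives for $R$. The instance consists of $\bP\cup\bQ$ and $c$.
\end{enumerate}
\end{reduction}

\begin{lemma}\label{lem:hard}
If $r$ has dents, then there is a $\kappa>0$ such that Reduction~\ref{red:chains} is a polynomial-time reduction to $\PWPC[\kappa\sqrt m]$ w.r.t.\ $r$.
\end{lemma}
\begin{proof}
Suppose first that $\mathscr M$ is a perfect matching. Like $\mathscr M_{\mathcal W}$, it contains exactly one triple through each element of $\mathcal W$. So $R_{\mathscr M}=R$. If exactly the votes in $\mathscr M$ are on, then all candidates tie, and $c$ is a possible winner.

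Conversely, suppose that some completion has margin at least $-\Delta$, where $\Delta\ge1$. We find a matching of size $q-O(\Delta^2)$. All implied constants depend only on $\eta$ and $B_0$.

Let $e$ be as in Lemma~\ref{lem:total}. The matrix $R$ always puts $c$ first, so $e(c)\le0$, and hence $e(a)\le\Delta$ for all $a$. Since the values $e(a)$ sum to zero, their sum over any set of candidates is at least $-m\Delta$.

The \emph{shift} of a slot in a completed vote is the number of members of $U$ placed above it. A slot $i$ with shift $t$ is in position $i+t$, and shifts are non-decreasing along the chain. Let $t_v$ be the shift of slot $p+h$ in the vote $P_v$. Upper slots have shift at most $t_v$, and guards have shift at least $t_v$. A bottom slot receives at least as many points as it does in an on or off vote, where its shift is $f$. Put
\[
\rho_v=\min\{t_v,f-t_v\},\qquad\mathscr S'=\{v\in\mathscr S:t_v>f/2\}.
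\]

\begin{enumerate}
\item \emph{The votes are nearly on or off.} Sum $e$ over the $2h$ candidates in pairs, and separately over the $h$ guards. Dividing by $h\ge\eta m$, we obtain
\begin{align}
\sum_vA(p+t_v)-(N-q)A(p)-qA(p+f)&\le2\Delta,\label{eq:pairs}\\
\sum_vA(p+d+t_v)-(N-q)A(p+d)-qA(p+d+f)&\ge-\Delta/\eta.\label{eq:guards}
\end{align}
Subtracting $1-\lambda$ times \eqref{eq:guards} from $\lambda$ times \eqref{eq:pairs} gives
\[
\sum_vG(p+t_v)-(N-q)G(p)-qG(p+f)\le3\Delta/\eta .
\]
By Proposition~\ref{prop:wells}(1), the left-hand side is at least $\frac\eta{2m}\sum_v\rho_v-N/h$. Since $N/h\le B_0q/(\eta m)=O(1)$, we conclude that
\begin{equation}\label{eq:rho}
\frac1m\sum_v\rho_v=O(\Delta).
\end{equation}

\item \emph{The set $\mathscr S'$ is not much larger than $q$.} We have $A(p+d+t_v)\le A(p+d+f)+\rho_v/h$ for $v\in\mathscr S'$, and $A(p+d+t_v)\le A(p+d)$ for all other $v$. Substituting in \eqref{eq:guards} gives
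\[
(|\mathscr S'|-q)\big(A(p+d)-A(p+d+f)\big)\le\frac\Delta\eta+\frac1h\sum_v\rho_v .
\]
By \eqref{eq:rho} and Proposition~\ref{prop:wells}(2), it follows that
\begin{equation}\label{eq:size}
|\mathscr S'|-q\le O(\Delta).
\end{equation}

\item \emph{Each labelled pair tests one column of $H$.} For an element $w$, let $n_w$ be the number of triples of $\mathscr S'$ that contain $w$. Fix an index $j$ with label $(\mathcal W,k)$. For each sign $\sigma$, put
\[
E^\sigma=\sum_{w\in\mathcal W:\ H(w,k)=\sigma}(n_w-1).
\]
Consider a vote $v$ in which $u_j^\sigma$ is in the upper slot. If $v\in\mathscr S'$, then $u_j^\sigma$ receives at least $s_{p+j+f}$. Otherwise, it receives at least $s_{p+j}-8\rho_v/(\eta^2m)$, because $j$ is good. In the matrix $R$, this candidate is moved from position $p+j$ to position $p+j+f$ exactly once for each $w\in\mathcal W$ with $H(w,k)=\sigma$. Therefore,
\[
\Delta\ \ge\ e(u_j^\sigma)\ \ge\ -(s_{p+j}-s_{p+j+f})\,E^\sigma-\frac8{\eta^2m}\sum_v\rho_v .
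\]
Since $j$ is good, \eqref{eq:rho} gives $E^\sigma\ge-O(\Delta)$ for both signs. Moreover, $E^++E^-=|\mathscr S'|-q\le O(\Delta)$ by \eqref{eq:size}. Hence
\[
\Big|\sum_{w\in\mathcal W}H(w,k)(n_w-1)\Big|=|E^+-E^-|=O(\Delta).
\]

\item \emph{There is a large matching.} The rows of $H$ are orthogonal, so for each side $\mathcal W$,
\[
\sum_{w\in\mathcal W}(n_w-1)^2=\frac1{q'}\sum_{k=1}^{q'}\Big(\sum_{w\in\mathcal W}H(w,k)(n_w-1)\Big)^2=O(\Delta^2).
\]
Thus only $O(\Delta^2)$ elements have $n_w\ne1$. In particular, $|\mathscr S'|\ge q-O(\Delta^2)$. Delete from $\mathscr S'$ every triple that contains such an element. This deletes $O(B_0\Delta^2)$ triples, and what remains is a matching of size $q-O(\Delta^2)$.
\end{enumerate}

For a negative instance, this forces $\Delta^2=\Omega(\gamma q)=\Omega(m)$. So, for a sufficiently small $\kappa>0$ and all large $q$, a negative instance yields no completion with margin at least $-\kappa\sqrt m$.
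\end{proof}

\subsection{Rules that have dents}

It remains to relate dents to log-convexity. We say that a non-increasing function $g$ on $(0,1)$ has the \emph{four-point property} if, whenever $0<x<x+3y<1$,
\begin{equation}\label{eq:four}
\big(g(x+y)-g(x+2y)\big)^2\le\big(g(x)-g(x+y)\big)\big(g(x+2y)-g(x+3y)\big).
\end{equation}
The \emph{step function} of a scoring vector of length $m$ is $x\mapsto s_{\lceil xm\rceil}$, for $x\in(0,1)$.

\begin{proposition}\label{prop:limit}
Consider a sequence of scoring vectors whose lengths tend to infinity, and whose step functions converge almost everywhere to a non-increasing, right-continuous function $g$. If $g$ does not have the four-point property, then there is an $\eta>0$ such that all but finitely many of the vectors have an $\eta$-dent.
\end{proposition}
\begin{proof}
Suppose that \eqref{eq:four} fails at $x,y$. Let $\alpha_1,\alpha_2,\alpha_3$ be the three consecutive drops of $g$ along $x,x+y,x+2y,x+3y$, so that $\alpha_2^2>\alpha_1\alpha_3$. Choose $\lambda\in(0,1)$ with
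\[
\frac{\alpha_3}{\alpha_2}<\frac\lambda{1-\lambda}<\frac{\alpha_2}{\alpha_1},
\]
where the last fraction is infinite if $\alpha_1=0$. The function $\Gamma(z)=\lambda g(z)-(1-\lambda)g(z+y)$ satisfies
\[
\Gamma(x+y)-\Gamma(x)=(1-\lambda)\alpha_2-\lambda\alpha_1>0,\qquad
\Gamma(x+y)-\Gamma(x+2y)=\lambda\alpha_2-(1-\lambda)\alpha_3>0 .
\]
By right-continuity, both differences remain positive when each value $g(z)$ is replaced by the mean of $g$ on $[z,z+\zeta]$, for a small $\zeta>0$ with $\zeta<y$ and $x+3y+2\zeta<1$.

For a vector of length $m$ in the sequence, take $i_0=\lceil xm\rceil$, $d=\lfloor ym\rfloor$ and $h=\lfloor\zeta m\rfloor$, and round $\lambda$ to a multiple of $1/m$. By bounded convergence, $A(i_0+kd)$ tends to the mean of $g$ on $[x+ky,x+ky+\zeta]$, for $k=0,1,2,3$. So these parameters form an $\eta$-dent for a fixed small $\eta$ and all large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
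By Lemma~\ref{lem:hard}, it suffices to show that $r$ has dents. Suppose that it does not. Then, for every $k\ge2$, there is an $m_k\ge k$ such that $\bs_{m_k}$ is $\varepsilon$-far from log-convex and has no $(1/k)$-dent. By Helly's selection theorem, a subsequence of the step functions converges almost everywhere to a non-increasing, right-continuous function $g:(0,1)\to[0,1]$. An $\eta$-dent is also an $\eta'$-dent for every $\eta'<\eta$. So, by Proposition~\ref{prop:limit}, $g$ has the four-point property.

Hence the sequence $\big(g(\frac i{m+1})\big)_{i=1}^m$ has log-convex gaps. Replacing its first entry by $1$ and its last entry by $0$ only increases the first and the last gap, and therefore gives a log-convex scoring vector. The step functions of these vectors also converge to $g$ almost everywhere. Along our subsequence, their $\ell_1$-distance from $\bs_m$ is thus $o(m)$, which is a contradiction.
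\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Both upper bounds are contained in Theorem~\ref{thm:upper}. Let $g$ be the shape of $r$, and let $\tilde g$ be its right-continuous version on $(0,1)$. The step functions of the vectors $\bs_m$ converge to $\tilde g$ almost everywhere. If $\tilde g$ does not have the four-point property, then $r$ has dents by Proposition~\ref{prop:limit}, and Lemma~\ref{lem:hard} gives the lower bound. So it suffices to show that $r$ is log-convex whenever $\tilde g$ has the four-point property.

In that case, $\tilde g$ has no jump at any $z\in(0,1)$. To see this, take $x=z-3y/2$ in \eqref{eq:four} and let $y\to0$. The right-hand side tends to zero, and the left-hand side tends to the square of the jump. So $\tilde g$ is continuous and, by monotonicity, equal to $g$ on $(0,1)$.

By taking limits, \eqref{eq:four} extends to progressions that begin at $0$ or end at $1$, with the one-sided limits of $g$ in place of $g(0)$ and $g(1)$. Using $g(0)$ and $g(1)$ themselves can only increase the right-hand side. Taking $y=1/(m-1)$ now shows that every $\bs_m$ is log-convex.
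\end{proof}

\section{Beyond Partial Chains}

We now examine one easier and one harder kind of vote. A \emph{partitioned preference} divides the candidates into totally ordered classes and makes no comparison within a class. Top-truncated, bottom-truncated and doubly-truncated ballots are special cases \cite{BFLR,Kenig}.

\subsection{Further cases with an error of one ballot}

\begin{theorem}\label{thm:beyond}
Error $1$ is achievable in polynomial time in each of the following cases.
\begin{enumerate}
\item The votes are partitioned preferences, and the scoring vector is arbitrary.
\item The votes are arbitrary partial orders, and the scoring vector has the form $(1,\beta,\dots,\beta,0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, a linear function with coefficients $w_a$ is maximised over $K(P)$ by sorting each class by $w_a$. Split each class into groups with equal $w_a$. In the optimal completions, each group receives a fixed multiset of score values, in an arbitrary arrangement. So every face of $K(P)$ is a product with one factor for each group.

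Consider a group with values $\rho_1\ge\dots\ge\rho_k$. If they are all equal, then its factor is a point. Otherwise, its factor has dimension $k-1$ and excess $\sum_i(\rho_1-\rho_i)\le k-1$. Hence $K(P)$ is $1$-thin, and Lemma~\ref{lem:round} applies.

In the second case, a point vector is determined by the first and the last candidate. These can be any maximal element and any minimal element of the vote, provided that they are distinct. So linear functions can be maximised by enumeration, and the proof of part 3 of Theorem~\ref{thm:upper} applies with $D=1$.
\end{proof}

\subsection{Hardness results for arbitrary partial orders}

\begin{definition}
A rule has a \emph{central gap} if there is an integer $b\ge1$ such that, for all sufficiently large $m$, some $i$ with $m^{1/b}\le i\le m-m^{1/b}$ satisfies $\delta_i\ge m^{-b}$ in $\bs_m$.
\end{definition}

The Borda count and the Dowdall rule have a central gap, with $b=2$. So does every percentile rule whose shape is not constant on $(0,1)$. Indeed, its scores drop by a constant between two fixed interior percentiles, so one of the gaps in between is $\Omega(1/m)$.

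\begin{theorem}\label{thm:general}
Let $r$ be a positional scoring rule with a central gap. For every fixed integer $k\ge1$, the problem $\PW[m^k]$ w.r.t.\ $r$ is \NP-hard on arbitrary partial orders.
\end{theorem}

For the Borda count, optimising a linear function over completions amounts to sequencing unit jobs under precedence constraints, which is \NP-hard \cite{Lawler}. This is the reason to expect Theorem~\ref{thm:general}. We give a direct reduction, which needs only a single gap of the scoring vector.

\begin{reduction}\label{red:general}
Let $(\mathcal X,\mathcal Y,\mathcal Z,\mathscr S)$ be a {\sc 3DM} instance.
\begin{enumerate}
\item Let $V=\mathscr S\cup\{z\}$, where $z$ is new, and let $\nu=|V|\ge q+2$. For $I\subseteq V$, define $\Phi(I)\ge0$ as follows. If $z\notin I$, it is the number of pairs of intersecting triples in $I$. If $z\in I$, it is the number of elements that are not covered by the triples in $I$.

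In terms of the indicator variables $\chi_v$ of $I$,
\[
\Phi=(1-\chi_z)\sum_{\{v,v'\}\text{ intersecting}}\chi_v\chi_{v'}\;+\;\chi_z\sum_w\prod_{v\ni w}(1-\chi_v).
\]
Expanding this gives $\Phi(I)=\sum_{J\subseteq I}\phi_J$, where the $\phi_J$ are integers of absolute value at most $\Lambda=3q+1$ that vanish unless $1\le|J|\le B_0+1$.

\item The \emph{core} is the following partial order. It contains $V$ and, for each $J\subseteq V$ with $1\le|J|\le B_0+1$, a set of $\Lambda-\phi_J$ \emph{auxiliary} candidates. Each of these lies below the members of $J$, and there are no other comparisons. Let $\mu$ be the size of the core, which is polynomial in $q$. Put
\[
W(j)=\Lambda\sum_{l=1}^{B_0+1}\binom jl,\qquad p_j=j+W(j-1)\quad\text{for }1\le j\le\nu .
\]
Since $\Phi(V)=0$, we have $\mu=\nu+W(\nu)\ge p_\nu$.

\item Let $m=\mu^b$, and find $i$ with $\mu\le i\le m-\mu$ and $\delta_i\ge m^{-b}$. Put $o=i+1-p_{q+2}$, so that $o\ge1$ and $o+\mu\le m$. Let $P$ be the vote that begins with a chain of $o$ candidates headed by $c$, continues with the core, and ends with a chain of $m-o-\mu$ candidates.

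\item Let $V'$ be the set of the $\nu'=m-1-\nu$ candidates outside $V\cup\{c\}$. Fix cyclic orders of $V$ and $V'$, and let $L=m^{k+b}$. For each of the $\nu\nu'$ ways of rotating the names in $V$ and the names in $V'$, put $L$ copies of the renamed vote $P$ into $\bP$.

\item Define a matrix $R$ as follows. It puts $c$ in position $1$ exactly $L\nu\nu'$ times. It puts each member of $V$ in each of the positions $o+p_1,\dots,o+p_\nu$ exactly $L\nu'$ times. It puts each member of $V'$ in each remaining position exactly $L\nu$ times. All its rows and columns sum to $L\nu\nu'$. Let $\bQ$ be given by Lemma~\ref{lem:total}. The instance consists of $\bP\cup\bQ$ and $c$.
\end{enumerate}
\end{reduction}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $I\subseteq V$, the number of auxiliary candidates that lie only below members of $I$ is $W(|I|)-\Phi(I)$. Consider a completion of the core, and let $I_j$ be the set of the first $j$ members of $V$ in it. The $j$-th member of $V$ is in position at most $p_j-\Phi(I_{j-1})$ within the core. Equality holds for all $j$ if the auxiliary candidates are placed as early as possible.

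Suppose that the instance is positive. Order $V$ by listing first a perfect matching, then $z$, and then the other triples. Every prefix of this order has $\Phi=0$. So $P$ has a completion in which $V$ occupies the positions $o+p_1,\dots,o+p_\nu$. Use this completion, suitably renamed, for every vote of $\bP$. The resulting position counts are given by $R$, so all candidates tie.

Suppose that the instance is negative. Every set $I$ of size $q+1$ has $\Phi(I)\ge1$, because $q+1$ triples cannot be disjoint and no $q$ triples cover all elements. So, in every completion of a vote of $\bP$, the $(q+2)$-th member of $V$ is in position at most $o+p_{q+2}-1=i$. The members of $V$ therefore receive at least $\sum_js_{o+p_j}+\delta_i$ points in total from that vote.

In the notation of Lemma~\ref{lem:total}, this gives $\sum_{a\in V}e(a)\ge L\nu\nu'\delta_i$, while $e(c)=0$. Hence some member of $V$ beats $c$ by at least $L\delta_i\ge m^k$.
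\end{proof}

An additional vote changes the margin by at most $1$. So, unless $\PTIME=\NP$, Corollary~\ref{cor:manip} has no analogue for arbitrary partial orders, even with $m^k$ in place of $2$.

\section{Concluding Remarks}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\toprule
Percentile rule & Partitioned & Partial chains & Arbitrary partial orders\\
\midrule
Shape constant on $(0,1)$, e.g., plurality & $1$ & $1$ & $1$\\
Other log-convex rules, e.g., Borda & $1$ & $1$ & no polynomial in $m$\\
All remaining rules, e.g., $\lceil m/2\rceil$-approval & $1$ & $\Theta(\sqrt m)$ & no polynomial in $m$\\
\bottomrule
\end{tabular}
\caption{The error, in ballots, that is achievable in polynomial time (Theorems~\ref{thm:class}, \ref{thm:beyond} and~\ref{thm:general}). The entries $1$ are upper bounds. The lower bounds assume $\PTIME\ne\NP$.}
\label{tab:results}
\end{table}

Our results lead to three conclusions.
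\begin{itemize}
\item For log-convex rules, the hardness of \PWPC\ is confined to instances whose best margin is within one ballot of zero. This covers the Borda count, and it contains the tractability of plurality and veto on partial chains.
\item For every scoring rule, the hardness of \PWPC\ is confined to instances whose best margin is within $O(\sqrt m)$ ballots of zero. This is tight for rules that stay far from log-convex, and for all percentile rules that are not log-convex.
\item Unless $\PTIME=\NP$, partitioned preferences, partial chains and arbitrary partial orders are separated by the accuracy that can be achieved on them, as Table~\ref{tab:results} shows.
\end{itemize}

The dichotomy does not cover all pure scoring rules. Some of them, such as $\lceil\sqrt m\rceil$-approval, are neither log-convex nor far from log-convex, and for these we have proved only the upper bounds of Theorem~\ref{thm:upper}. It would be interesting to express the optimal error as a function of an arbitrary scoring vector. We also do not know whether, for the Borda count on partial chains, every fixed positive fraction of a ballot is achievable in polynomial time.

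\end{document}
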